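# Gambler's Ruin Bandit Problem with Heterogeneous Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gambler's Ruin Bandit Problem (GRBP), a patient's state follows a random walk between death and a goal state $G$, and the learner may end the walk with a terminal action. Bounded regret is possible because all patients share one bias, so a policy that never lets the walk reach death still reveals what would happen if it did. We ask whether this remains true when each patient has a hidden bias drawn from an arbitrary unknown distribution. We first determine, up to constant factors, the minimax error for estimating the value of never intervening from $n$ rounds of a threshold policy. If the intervention occurs one step before death, the error is of order $1$ for $G=3$, $\sqrt{\log n/n}$ for $G=4$, and $1/\sqrt n$ for $G\ge5$. For general thresholds, its exponent is given by a ratio of elliptic integrals. We then give an algorithm for $G\ge4$ that competes with the best history-dependent policy. Its regret is logarithmic in one region of instances and, under a regularity condition, bounded in the other. Neither $G\ge4$ nor the regularity condition can be dropped.

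## I. Introduction

Sequential treatment decisions are often learned from earlier patients. Akbarzadeh and Tekin [1] model this by the GRBP. In each round a patient arrives in a state between $0$ (death) and $G$ (discharge). A continuation action $C$ moves the state up with probability $p$ and down otherwise. A terminal action $F$, such as surgery, ends the round and succeeds with probability $f$. They show that the optimal policy either never takes $F$ or takes it only in state $1$. Their algorithm has logarithmic regret in the first case and bounded regret in the second.

The bounded regret result rests on an extrapolation. A learner who always operates in state $1$ never sees the outcome of continuing there. It can compute that outcome only because $p$ is the same for everyone.

Suppose instead that each patient has a hidden $p$ drawn from an unknown law $\Lambda$. Patients who reach state $1$ are then a selected group, and each patient supplies only a few steps. *Can the learner still find out what would happen without the operation, without ever withholding it?*

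For an example, take $G=4$, as in the medical experiment of [1]. Let every patient start in state $2$, and operate in state $1$. Give score $2^k$ to a patient who reaches the goal without the operation after $k$ downward steps, and score $0$ to everyone else. The expected score of a patient with bias $p$ is
$$\sum_{k\ge0}2^k p^{k+2}(1-p)^k=\frac{p^2}{1-2p(1-p)}.$$
This is exactly that patient's chance of discharge if the operation is never used. The average score is therefore unbiased for every $\Lambda$. However, at $p=1/2$ each $k$ contributes $1/4$ to its second moment, so its variance is infinite. We will see that this example is the only critical point of a phase transition.

Our contributions are as follows.

- We find the minimax rate for evaluating the policy that never operates from the records of any threshold policy. The upper and lower bounds match, including the logarithm (Theorem 1).
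- We give one algorithm for every $G\ge4$ and every $\Lambda$. It has bounded regret on regular instances where operating is sometimes strictly better, and logarithmic regret on the other side of the decision boundary (Theorem 2).
- We prove that the logarithm is necessary, that bounded regret is lost for $G=3$, and that no learner has bounded regret on all instances where operating is sometimes strictly better (Theorem 3).

Section II reviews related work, and Section III defines the model. Section IV describes the optimal policy, and Section V solves the evaluation problem. Section VI contains the algorithm and the regret bounds. Section VII gives numerical values of the exponent, and Section VIII concludes.

## II. Related Work

### A. Gambler's Ruin and Mixtures of Coins

The ruin probabilities for a fixed coin are classical [2]. Unbiased estimation by counting the paths of a stopped walk is due to Girshick, Mosteller and Savage [3], and the score above is an estimator of their type. Tian, Kong and Valiant [4] estimate a population of biases from a fixed number of tosses per coin. Lee and Valiant [5] design stopped walks to estimate the fraction of coins whose bias lies above a gap around $1/2$. In our problem there is no gap, the barriers are imposed, and the target concerns states beyond them.

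Donoho and Liu [6] and Polyanskiy and Wu [7] characterize the minimax risk for a linear functional by a modulus of continuity. In [7], complex analysis is used to evaluate this modulus up to logarithmic factors in several problems, each with a transition between parametric and slower rates. This is the closest precedent for our method. The use of truncated Chebyshev expansions for stable extrapolation appears in [8], and the dependence of extrapolation exponents on conformal geometry is discussed in [9]. Our task is to identify the geometry of the ruin problem and to match the bounds without logarithmic loss.

### B. MDPs

Our model is a latent Markov decision process (MDP) with a continuum of types. The guarantees of Kwon et al. [10] concern finitely many types and use a coverage coefficient. Mehrabi and Wager [11] study off-policy evaluation under weak overlap. In our evaluation problem there is no overlap at the decision of interest: the recorded policy never takes the action being evaluated there.

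### C. Multi-armed Bandits

Bounded regret is known for some structured bandits [12] and for bandits with free side observations [13]. In those works and in [1], finitely many alternatives are compared. Here there are infinitely many policies, and the free observations determine their values only through an inverse problem. Our algorithm combines optimism [14] with the idea of choosing the first plausible hypothesis in a countable list, as in Cover [15]. We know of no earlier treatment of the GRBP with heterogeneous patients.

## III. Problem Formulation

### A. Definition of the Model

The states are $0,1,\dots,G$, with $G\ge3$. A round ends at $0$ or $G$, and its reward is $1$ if it ends at $G$ and $0$ otherwise. The initial state has a known law $q$ on $\{1,\dots,G-1\}$ with $q(1)<1$.

In each round a hidden bias $p$ is drawn from a law $\Lambda$ on $[0,1]$, independently of the initial state and of earlier rounds. Given $p$, each use of $C$ moves the state up with probability $p$ and down with probability $\bar p:=1-p$. Action $F$ moves it to $G$ with probability $f\in(0,1)$ and to $0$ otherwise. The instance $(\Lambda,f)$ is unknown. The model of [1] is the case $\Lambda=\delta_p$.

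From any state, $G$ steps in the likelier direction end the round. Hence the length of a round has a geometric tail, uniformly over instances and policies.

### B. Value Functions and the Decision Boundary

A *policy* $\pi$ maps the history of the current round to an action. Let $V^\pi(\Lambda,f)$ be its expected reward and let $V^*=\sup_\pi V^\pi$. Thus the oracle knows $(\Lambda,f)$ and may learn about the current patient during the round. The threshold policy $\pi_\tau$ takes $F$ exactly in the states $s\le\tau$.

If $\phi^\pi$ is the probability under $\Lambda$ that $\pi$ uses $F$, then for $u\in[0,1]$,
$$V^\pi(\Lambda,u)=V^\pi(\Lambda,f)+(u-f)\phi^\pi,\qquad V^\pi(\Lambda,u)\le V^{\pi_0}(\Lambda)+\phi^\pi. \tag{1}$$
From a state $s\ge2$, policy $\pi_1$ earns at least $f$, and strictly more if $p>0$. So $F$ is never needed above state $1$.

Put $x:=4p\bar p\in[0,1]$. A polynomial in $p$ that is invariant under $p\leftrightarrow\bar p$ is a polynomial in $x$. In particular,
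$$D_j(x):=\frac{p^j-\bar p^{\,j}}{p-\bar p}=\prod_{1\le l<j/2}\Big(1-x\cos^2\frac{\pi l}{j}\Big). \tag{2}$$
With $r=\bar p/p$, the ruin formula gives $V^{\pi_0}=\int g\,d\Lambda$, where
$$g(p)=\sum_s q(s)\frac{1-r^s}{1-r^G}=\frac{\sum_s q(s)\,p^{G-s}D_s(x)}{D_G(x)}. \tag{3}$$

Let $B(p)=p^{G-1}/D_G(x)$ be the value of $\pi_0$ from state $1$. It increases strictly from $0$ to $1$, and $B(1/2)=1/G$. For $\Lambda=\delta_p$, policy $\pi_1$ is optimal if $f\ge B(p)$, and $\pi_0$ is optimal otherwise [1, Theorem 2]. For general $\Lambda$, define
$$B(\Lambda):=\max\{u\in[0,1]:V^*(\Lambda,u)=V^{\pi_0}(\Lambda)\}.$$
Since $V^*$ is continuous and nondecreasing in $u$, policy $\pi_0$ is optimal exactly when $f\le B(\Lambda)$. Following [1], we call $f<B(\Lambda)$ the *exploration region* and $f>B(\Lambda)$ the *no-exploration region*.

### C. Online Learning

A learner selects a policy $\hat\pi_\rho$ for round $\rho$ from the earlier observations, possibly at random. Its regret is
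$$\mathrm{Reg}(T):=\sum_{\rho=1}^T\mathbb E\big[V^*-V^{\hat\pi_\rho}\big].$$

## IV. Form of the Optimal Policy

The best action in state $1$ now depends on the path that led there. A long path suggests a nearly fair coin, which motivates the following definition.

**Definition 1.** An instance is *regular* if $B(p)-f$ is nonzero and has the same sign at the one or two points of $\operatorname{supp}\Lambda$ nearest to $1/2$. A policy is *simple* if it takes $C$ in all states $s\ge2$ and coincides with $\pi_0$, or with $\pi_1$, after some fixed number of time slots.

If the nearest point is unique, as it is when the support is a point or an interval, then all values of $f$ but at most one give a regular instance. There are countably many simple policies. By the geometric tail bound, the supremum of their values is $V^*$.

**Lemma 1.** *Every regular instance has a simple optimal policy. Put $j=0$ if the sign in Definition 1 is positive and $j=1$ otherwise. If the nearest points lie in $(0,1)$, then after every sufficiently long history the action of $\pi_j$ is the unique optimal action.*

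*Proof.* If the nearest points lie in $\{0,1\}$, regularity forces $\Lambda$ to be a point mass, and $\pi_j$ is optimal. Assume otherwise.

For a known bias $p$, let $A_p(s)$ be the loss from deviating from $\pi_j$ for one slot in state $s$. It is continuous in $p$, and it is positive at the nearest points. Indeed, for $s\ge2$ it is the amount by which the value of $\pi_j$ exceeds $f$. For $s=1$ it equals $B(p)-f$ if $j=0$, and $(f-B(p))(1-\gamma_p)$ if $j=1$, where $\gamma_p<1$ is the probability that the walk returns to state $1$.

Let $x^*>0$ be the largest value of $x$ on the support. By compactness, there are $c>0$ and $\eta\in(0,x^*)$ such that $A_p(s)\ge c$ for all $s$ and all support points with $x\ge x^*-\eta$.

An unfinished history of $t$ steps has likelihood proportional to $x^kp^l$ or $x^k\bar p^{\,l}$, with $l<G$ and $k\ge(t-G)/2$. The posterior mass of $\{x<x^*-\eta\}$ is therefore
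$$O\Big(\Big(\frac{x^*-\eta}{x^*-\eta/2}\Big)^{k}\Big).$$
Hence there is an $N$ such that the posterior mean of $A_p(s)$ is positive after every history of length at least $N$.

By telescoping, the value of any continuation equals that of $\pi_j$ minus the expected sum of these posterior means over its deviations. This proves the second claim. Backward induction over the first $N$ slots, choosing $C$ whenever $s\ge2$, gives a simple optimal policy. ∎

In particular, if $1/2\in\operatorname{supp}\Lambda$ and $f>1/G$, then $\pi_0$ is not optimal. Thus **$B(\Lambda)\le1/G$ whenever the support contains $1/2$**, however well most patients respond to $C$.

## V. Evaluating a Policy That Is Never Played

Fix $1\le\tau\le G-2$, and assume that $q(s)>0$ for some $s>\tau$. We observe $n$ independent rounds played with $\pi_\tau$. The minimax error is
$$\mathcal E_n:=\inf_{\hat V}\sup_\Lambda\Big(\mathbb E\big[(\hat V-V^{\pi_0}(\Lambda))^2\big]\Big)^{1/2}.$$
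Let $L=G-\tau$ be the length of the observed interval. For $L\ge3$, put
$$R=\sec\frac\pi L,\qquad x_0=\sec^2\frac\pi G\in(1,R^2),$$
$$\alpha=\frac{I(\pi/G)}{I(\pi/L)},\qquad\text{where } I(y)=\int_0^y\frac{dt}{\sqrt{\sin^2(\pi/L)-\sin^2t}}. \tag{4}$$
Implied constants in this section depend only on $G$, $\tau$ and $q$.

A walk started at $s>\tau$ has *outcome* $(+,k)$ if it reaches $G$ before $\tau$, making $k$ downward steps. It has outcome $(-,k)$ if it reaches $\tau$ first, making $k$ upward steps. All paths with the same start and outcome are equally likely, so these data are sufficient for $\Lambda$.

**Lemma 2.** *Let $L\ge3$, $a=s-\tau$ and $b=G-s$. The value $\tau=0$ is also allowed here.*

*(i) Given $p$, the outcomes $(+,k)$ and $(-,k)$ have probabilities $w_k^+p^bx^k$ and $w_k^-\bar p^{\,a}x^k$, where $w_k^\pm\asymp R^{-2k}$ for $k\ge0$.*

*(ii) For every real polynomial $w$ there are real polynomials $W^\pm$ such that*
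$$w(p)D_L(x)=p^bW^+(x)+\bar p^{\,a}W^-(x).$$

*Proof.* (i) The number of paths with outcome $(\pm,k)$ is $4^kw_k^\pm$. It is a positive entry of $M^{b-1+2k}$ or $M^{a-1+2k}$, where $M$ is the adjacency matrix of a path with $L-1\ge2$ vertices. This matrix is irreducible, with period two and spectral radius $2\cos(\pi/L)$. The Perron–Frobenius theorem gives the estimate.

(ii) Take
$$W^+=\frac{p^aw(p)-\bar p^{\,a}w(\bar p)}{p-\bar p},\qquad W^-=\frac{p^bw(\bar p)-\bar p^{\,b}w(p)}{p-\bar p}.$$
Both are polynomials invariant under $p\leftrightarrow\bar p$. The identity follows from $a+b=L$. ∎

By Lemma 2(i), an estimator corresponds to a pair of power series in $x$. Its bias is measured on $[0,1]$. Its variance is controlled by the mean square on the circle $|x|=R$:
$$\|H\|^2:=\sum_{k\ge0}|H_k|^2R^{2k}\qquad\text{for }H(x)=\sum_kH_kx^k.$$
The next lemma gives a coordinate that is suited to both the interval and the circle.

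Let $\operatorname{dn}$ be the Jacobi function with modulus $\kappa=\sin(\pi/L)$ and quarter periods $K,K'$. Define
$$h=\frac{\pi K}{K'},\qquad X(\theta)=\frac1{\operatorname{dn}^{2}(iK'\theta/\pi)},\qquad \hat H(j)=\frac1{2\pi}\int_{-\pi}^{\pi}H(X(\theta))\cos j\theta\,d\theta.$$
Let $\mathcal H$ be the set of functions with real Taylor coefficients that are analytic near the closed disk $|x|\le R$.

**Lemma 3.** *We have $X(\mathbb R)=[0,1]$, and $\alpha-\frac12$ has the sign of $x_0-R$. Moreover:*

*(i) Every real cosine polynomial equals $H(X(\theta))$ for some $H\in\mathcal H$.*

*(ii) For $H\in\mathcal H$, $\ \|H\|^2\asymp\sum_{j\ge0}e^{hj}\hat H(j)^2$.*

*(iii) Let $H$ be a real rational function whose finite poles lie in $[x_0,\infty)$, with at most a simple pole at $x_0$. Then, with constants depending on $H$,*
$$\hat H(j)=\big(A+O(e^{-cj})\big)e^{-\alpha hj},\qquad c>0,$$
*and $A\ne0$ if $x_0$ is a pole.*

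*Proof.* By the facts in the Appendix, $X$ is an even elliptic function of order two with periods $2\pi$ and $2ih$. Hence $X(\theta)=X(\theta')$ exactly when $\theta'\equiv\pm\theta$ modulo the periods. Also $X(\mathbb R)=[0,1]$ and
$$X(\theta+ih)=R^2/X(\theta). \tag{5}$$
So the values in $[R^2,\infty]$ are taken on the lines $\operatorname{Im}\theta=\pm h$ and nowhere between them. On $\operatorname{Im}\theta=h/2$ we have $\bar\theta=\theta-ih$, and (5) gives $|X|=R$.

As $y$ goes from $0$ to $1$, $X(iyh)=\operatorname{dn}^{-2}(yK)$ increases from $1$ to $R^2$, and it equals $R$ at $y=1/2$. The substitution $\sin t=\kappa\operatorname{sn}v$ gives $\cos t=\operatorname{dn}v$ and $I(t)=v$. Therefore $X(i\alpha h)=x_0$, which proves the claim about the sign.

(i) In the strip $|\operatorname{Im}\theta|<h$ we can write $X(\theta)=\Psi(\cos\theta)$, where $\Psi$ is analytic, injective and real on the real axis. It maps the ellipse $\{\cos(t+ih/2):t\in\mathbb R\}$ onto the circle $|x|=R$, and hence its interior onto the disk. So $\Psi^{-1}\in\mathcal H$. A cosine polynomial is a polynomial in $\cos\theta=\Psi^{-1}(X(\theta))$.

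(ii) The map $t\mapsto X(t+ih/2)$ traverses the circle once per period with nonzero speed. Thus $\|H\|^2$ is comparable to the mean square of
$$H(X(t+ih/2))=\sum_{j\in\mathbb Z}\hat H(|j|)\,e^{-hj/2}e^{ijt}.$$
Apply Parseval's identity.

(iii) For small $c>0$, the only possible singularity of $H\circ X$ in $0\le\operatorname{Im}\theta\le\alpha h+c$, modulo $2\pi$, is at $i\alpha h$. Since $X'(i\alpha h)\ne0$, it is a simple pole exactly when $x_0$ is a pole of $H$. Write $\hat H(j)$ as the mean of $H(X(\theta))e^{ij\theta}$ and move the contour to $\operatorname{Im}\theta=\alpha h+c$. The residue gives the main term. ∎

**Theorem 1.** *If $L=2$, then $\mathcal E_n\asymp1$. If $L\ge3$, then as $n\to\infty$,*
$$\mathcal E_n\asymp\begin{cases}n^{-1/2}&\text{if }\cos^2(\pi/G)<\cos(\pi/L),\\[2pt] \sqrt{\log n/n}&\text{if }\cos^2(\pi/G)=\cos(\pi/L),\\[2pt] n^{-\alpha}&\text{if }\cos^2(\pi/G)>\cos(\pi/L).\end{cases}$$
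*These cases are $\alpha>\frac12$, $\alpha=\frac12$ and $\alpha<\frac12$, respectively.*

*Proof.* The function $g$ has a pole at $r=e^{2\pi i/G}$, because $\sum_sq(s)(1-r^s)$ has positive real part there. At this point $x=x_0$ and $p\ne1/2$.

If $L=2$, each round contains at most one step of the walk. The data then depend on $\Lambda$ only through its mean. Since $g$ is not affine, two laws with equal means have different values of $\int g\,d\Lambda$, so $\mathcal E_n\asymp1$.

Now let $L\ge3$ and $m=\lceil h^{-1}\log n\rceil$.

**Upper bound.** Fix $s>\tau$ with $q(s)>0$. By (3) and Lemma 2(ii),
$$g(p)=p^bH^+(x)+\bar p^{\,a}H^-(x),\qquad H^\pm=\frac{W^\pm}{D_LD_G}.$$
By (2), Lemma 3(iii) applies to $H^\pm$. By Lemma 3(i), there are $S^\pm\in\mathcal H$ with
$$S^\pm(X(\theta))=\hat H^\pm(0)+2\sum_{j=1}^m\hat H^\pm(j)\cos j\theta.$$
Lemma 3 gives
$$\sup_{[0,1]}|S^\pm-H^\pm|\lesssim e^{-\alpha hm}\le n^{-\alpha},\qquad \|S^\pm\|^2\lesssim\sum_{j=0}^me^{(1-2\alpha)hj}.$$

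Give a round the score $S_k^\pm/(q(s)w_k^\pm)$ if it starts at $s$ and has outcome $(\pm,k)$, and score $0$ if it starts elsewhere. By Lemma 2(i), the score has mean $\int(p^bS^++\bar p^{\,a}S^-)\,d\Lambda$ and second moment $O(\|S^+\|^2+\|S^-\|^2)$. The average score therefore has mean squared error
$$O\Big(n^{-2\alpha}+\frac1n\sum_{j=0}^me^{(1-2\alpha)hj}\Big),$$
uniformly in $\Lambda$. This gives all three upper bounds.

**Lower bound.** For a function $u$ of $p$, write $\langle u\rangle(x)=\frac12(u(p)+u(\bar p))$. We have
$$g=\langle g\rangle+\frac{\langle(2p-1)g\rangle}{2p-1}.$$
So for at least one choice of $\omega(p)\in\{1,\,2p-1\}$, the function $Z=\langle\omega g\rangle$ has a pole at $x_0$. It is a polynomial divided by $D_G$, so Lemma 3(iii) applies to it with $A\neq0$.

Let $\zeta(\theta)=\sum_{j\ge1}c_j\cos j\theta$ be a finite sum satisfying
$$\sum_j|c_j|\le1,\qquad\sum_jc_j^2e^{-hj}\le\frac1n, \tag{6}$$
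and put $\ell(H)=\sum_jc_j\hat H(j)$. For $(\theta,\xi)\in[-\pi,\pi]\times\{-1,1\}$, set $p=\frac12\big(1+\xi\sqrt{1-X(\theta)}\big)$, so that $x=X(\theta)$.

Fix $\eta\in(0,1)$. Let $\nu$ and $\nu'$ be the laws of $p$ when $(\theta,\xi)$ has density $1+\eta\,\omega(p)\zeta(\theta)$ and $1-\eta\,\omega(p)\zeta(\theta)$, respectively, relative to the uniform law. Both densities are nonnegative and integrate to one. Define
$$\Lambda=\tfrac12\delta_{1/2}+\tfrac12\nu,\qquad\Lambda'=\tfrac12\delta_{1/2}+\tfrac12\nu'.$$
For every continuous $u$,
$$\int u\,d(\Lambda-\Lambda')=\eta\,\ell(\langle\omega u\rangle). \tag{7}$$

We show that the two laws are hard to distinguish. Fix a polynomial $E(x)$. For every polynomial $H$, the Cauchy–Schwarz inequality, (6) and Lemma 3(ii) give
$$\Big|\sum_kH_k\,\ell(Ex^k)\Big|=|\ell(EH)|\lesssim\frac{\|EH\|}{\sqrt n}\lesssim\frac{\|H\|}{\sqrt n},$$
with a constant depending on $E$. Taking the supremum over $H$ yields
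$$\sum_kR^{-2k}\,\ell(Ex^k)^2\lesssim\frac1n. \tag{8}$$

Condition on any start $s>\tau$. By (7), the probabilities of $(\pm,k)$ under $\Lambda$ and $\Lambda'$ differ by $\eta w_k^\pm\ell(E^\pm x^k)$, where $E^+=\langle\omega p^b\rangle$ and $E^-=\langle\omega\bar p^{\,a}\rangle$. The atom at $1/2$ makes both probabilities at least $2^{-G-1}w_k^\pm$. Starts at $s\le\tau$ and outcomes of $F$ carry no information about $\Lambda$.

By (8), the $\chi^2$-divergence for one round is thus $O(\eta^2/n)$. It is at most $1/n$ for a sufficiently small fixed $\eta$. The two-point inequality in the Appendix and (7) now give
$$\mathcal E_n\gtrsim\Big|\sum_jc_j\hat Z(j)\Big|.$$
It remains to choose the coefficients. Those not specified below are zero.

- If $\alpha>1/2$, fix $j\ge1$ with $\hat Z(j)\ne0$ and take $c_j=n^{-1/2}$.
- If $\alpha<1/2$, take $c_m=1$. Then (6) holds and $|\hat Z(m)|\asymp n^{-\alpha}$.
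- If $\alpha=1/2$, take $c_j=e^{hj/2}/\sqrt{nm}$ for $1\le j\le m$. Then $\sum|c_j|=O(m^{-1/2})$, so (6) holds for large $n$. Moreover, $\sum_jc_j\hat Z(j)=(Am+O(1))/\sqrt{nm}$, whose absolute value is of order $\sqrt{\log n/n}$. ∎

The lower bound also covers every adaptive design that never takes $C$ in a state $s\le\tau$. Such a design can be simulated from rounds of $\pi_\tau$ and independent outcomes of $F$.

**Corollary 1.**

*(i) For $\tau=1$, the error $\mathcal E_n$ is of order $1$ if $G=3$, $\sqrt{\log n/n}$ if $G=4$, and $n^{-1/2}$ if $G\ge5$.*

*(ii) The critical case $\alpha=1/2$ occurs only for $(G,\tau)=(4,1)$.*

*(iii) If $L,G\to\infty$ with $L/G\to\lambda$, then $\alpha\to\frac2\pi\arcsin\lambda$.*

*Proof.* (i) For $G=4$ we have $\cos^2(\pi/4)=\cos(\pi/3)$. For $G\ge5$ and $y=\pi/G$,
$$1-\cos\frac\pi{G-1}\le\frac{25}{32}y^2<y^2\Big(1-\frac{y^2}3\Big)\le\sin^2y.$$

(ii) In the critical case, $\cos(2\pi/G)=2\cos(\pi/L)-1$ is an algebraic integer. All its conjugates lie in $(-1,1)$, so its norm is zero and the number itself is zero. Hence $G=4$ and $L=3$.

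(iii) Substitute $t=\pi z/L$ in (4). The identity $\sin^2u-\sin^2t=\sin(u-t)\sin(u+t)$ shows that the integrand becomes $(1+o(1))(1-z^2)^{-1/2}\,dz$, uniformly on $[0,1)$. ∎

## VI. An Online Learning Algorithm and Its Regret Analysis

### A. Optimistic Enumeration

Let $G\ge4$, and use the notation of Section V with $\tau=1$. By Corollary 1(i), $x_0\ge R$.

Fix $s_0\ge2$ with $q(s_0)>0$. Let $P_\Lambda(\pm,k)$ be the probability that a round starts at $s_0$ and that its walk, stopped on reaching $1$ or $G$, has outcome $(\pm,k)$. Every simple policy observes this outcome. The observations are therefore independent and identically distributed, whichever simple policies are played. Let $\hat P_n$ be their empirical frequencies after $n$ rounds.

Put $k_n=\lceil\log n/(2\log R)\rceil$ and
$$d_n(P,P')=\sum_\pm\sum_{k\le k_n}R^k\,|P(\pm,k)-P'(\pm,k)|.$$
Let $\hat\Lambda_n$ minimize $d_n(P_\Lambda,\hat P_n)$ over all laws $\Lambda$. A minimizer exists by weak compactness. Let $N_n$ be the number of uses of $F$ in the first $n$ rounds, and let $\hat f_n$ be their success frequency.

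**Algorithm 1 (Optimistic Enumeration).** Fix a list $\sigma_1,\sigma_2,\dots$ of all simple policies. Play $\pi_1$ in the first two rounds. In round $n+1\ge3$:

1. Set $\epsilon_n=n^{-1/2}\log^2n$ and $U_n=\min\{1,\hat f_n+\sqrt{2\log n/N_n}\}$, with $U_n=1$ if $N_n=0$.
2. Set $\hat V(\pi)=V^\pi(\hat\Lambda_n,U_n)$ and $\hat V^*=\sup_\pi\hat V(\pi)$.
3. If $\hat V(\pi_0)\ge\hat V^*-4\epsilon_n$, play $\pi_0$.
4. Otherwise, play the first $\sigma_i$ with $\hat V(\sigma_i)\ge\hat V^*-2\epsilon_n$.

The algorithm needs no horizon, gap or information about $\Lambda$. We make no claim about its running time.

### B. Regret Analysis

We first show that the values of all policies can be estimated at once.

**Lemma 4.** *With probability $1-O(n^{-3})$,*
$$\sup_\pi\sup_{u\in[0,1]}\big|V^\pi(\hat\Lambda_n,u)-V^\pi(\Lambda,u)\big|=O\big(n^{-1/2}\log^{3/2}n\big).$$
*The constants depend only on $G$ and $q$.*

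*Proof.* Any policy can be executed along a complete path of $\pi_0$. Its expected reward given that path lies in $[0,1]$ and does not depend on $p$. Lemma 2(i) with $\tau=0$ therefore gives
$$V^\pi(\delta_p,u)=\sum_sq(s)\big[p^{G-s}S_s^+(x)+\bar p^{\,s}S_s^-(x)\big],$$
where the $k$th coefficient of each power series $S_s^\pm$ is $O(x_0^{-k})$, uniformly in $\pi$ and $u$.

Apply Lemma 2(ii), with $\tau=1$ and start $s_0$, to the polynomials $p^{G-s}$ and $\bar p^{\,s}$. The series $1/D_L$ has radius of convergence $R^2>x_0$, so multiplication by it preserves the coefficient bound. Hence
$$V^\pi(\delta_p,u)=p^bH^+(x)+\bar p^{\,a}H^-(x),\qquad|H_k^\pm|\lesssim x_0^{-k}\le R^{-k}.$$
Integrating gives $V^\pi(\Lambda,u)=\sum_{\pm,k}y_k^\pm P_\Lambda(\pm,k)$, where $y_k^\pm=H_k^\pm/(q(s_0)w_k^\pm)=O(R^k)$. Since $P_\Lambda(\pm,k)\lesssim R^{-2k}$ for every $\Lambda$, the supremum in the lemma is
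$$O\big(d_n(P_{\hat\Lambda_n},P_\Lambda)+R^{-k_n}\big)=O\big(d_n(\hat P_n,P_\Lambda)+n^{-1/2}\big).$$
By Bernstein's inequality and a union bound, with probability $1-O(n^{-3})$,
$$|\hat P_n(\pm,k)-P_\Lambda(\pm,k)|\lesssim R^{-k}\sqrt{\frac{\log n}n}+\frac{\log n}n\qquad\text{for all }k\le k_n.$$
Multiply by $R^k$ and sum over $k\le k_n$. ∎

**Theorem 2.** *Let $G\ge4$. Algorithm 1 has the following guarantees.*

*(i) If $f>B(\Lambda)$ and the instance is regular, then $\sup_T\mathrm{Reg}(T)<\infty$.*

*(ii) If $f<B(\Lambda)$, then $\mathrm{Reg}(T)\le\dfrac{16\log T}{B(\Lambda)-f}+O(1)$.*

*(iii) On every instance, $\mathrm{Reg}(T)=O(\sqrt T\log^2T)$.*

*The constants in (ii) and (iii) depend only on $G$ and $q$.*

*Proof.* Let $\mathcal G_n$ be the event that the supremum in Lemma 4 is at most $\epsilon_n/2$ and that
$$f\le U_n\le f+2\sqrt{2\log n/N_n}.$$
By Lemma 4, Hoeffding's inequality and a union bound over the values of $N_n$, we have $\Pr(\mathcal G_n^c)=O(n^{-3})$. These failures contribute $O(1)$ to the regret.

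Write $\pi=\hat\pi_{n+1}$. On $\mathcal G_n$, steps 3 and 4 give
$$V^\pi(\Lambda,U_n)\ge V^*(\Lambda,f)-5\epsilon_n,\qquad V^\pi(\Lambda,U_n)\ge V^{\pi_0}. \tag{9}$$
For the second inequality, note that step 4 implies $\hat V(\pi)>\hat V(\pi_0)+2\epsilon_n$.

The quantity $\phi^\pi$ is the conditional probability that $N_n$ increases in round $n+1$. So for every $M\geq0$,
$$\mathbb E\sum_{2\le n<T}\mathbb I\{\mathcal G_n,\ N_n\le M\}(U_n-f)\phi^{\hat\pi_{n+1}}\le1+\sum_{1\le l\le M}2\sqrt{\frac{2\log T}l}\le1+4\sqrt{2M\log T}. \tag{10}$$

**(iii)** By (1) and (9), the regret of round $n+1$ on $\mathcal G_n$ is at most $5\epsilon_n+(U_n-f)\phi^\pi$. Apply (10) with $M=T$.

**(ii)** Work on $\mathcal G_n$. If $U_n\le B(\Lambda)$, then $\pi_0$ is optimal for $(\Lambda,U_n)$, so step 3 selects it and there is no regret. Otherwise $N_n\le M:=8\log T/(B(\Lambda)-f)^2$. In that case (1) and the second inequality in (9) bound the regret by $(U_n-f)\phi^\pi$. Apply (10).

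**(i)** Put $\gamma=V^*-V^{\pi_0}>0$. By (1) and (9), $\phi^\pi\ge\gamma/2$ on $\mathcal G_n$ for large $n$. With probability $1-O(n^{-2})$, the events $\mathcal G_l$ hold for all $n/2\le l\le n$. Azuma's inequality then shows that, with probability $1-O(n^{-2})$, both $\mathcal G_n$ and $N_n\ge\gamma n/10$ hold.

On that event, for large $n$, we have $U_n-f\le\epsilon_n/2$, and so
$$\sup_\pi|\hat V(\pi)-V^\pi(\Lambda,f)|\le\epsilon_n.$$
By Lemma 1 the list contains a first optimal policy $\sigma_i$, and it passes the test in step 4. The finitely many policies $\pi_0,\sigma_1,\dots,\sigma_{i-1}$ have positive gaps. They fail their tests once $6\epsilon_n$ is below all these gaps. Thus $\sigma_i$ is played with probability $1-O(n^{-2})$, and the regret is summable. ∎

### C. Lower Bounds

The next lemma is a standard change of measure argument [16].

**Lemma 5.** *Consider two instances $\mathcal I,\mathcal I'$ and an event determined by the history of one round. Let $e^\pi$ and $\tilde e^{\,\pi}$ be its probabilities under $\pi$ in $\mathcal I$ and $\mathcal I'$. Suppose that there are $c,c',\gamma>0$ such that, for every $\pi$:*

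*(a) $V^*-V^\pi\ge ce^\pi$ in $\mathcal I$;*

*(b) the Kullback–Leibler divergence of the law of a round in $\mathcal I$ from its law in $\mathcal I'$ is at most $c'e^\pi$;*

*(c) $V^*-V^\pi\ge\gamma-\tilde e^{\,\pi}$ in $\mathcal I'$.*

*Then a learner with regret $O(T^\beta)$ in $\mathcal I'$, where $0\le\beta<1$, has regret $\Omega(\log T)$ in $\mathcal I$.*

*Proof.* Let $N$ count the rounds up to $T$ in which the event occurs. In $\mathcal I'$, condition (c) and Markov's inequality give $\sum_\rho\tilde e^{\,\hat\pi_\rho}\ge\gamma T/2$ with probability $1-O(T^{\beta-1})$. Azuma's inequality then gives $\Pr_{\mathcal I'}(N<\gamma T/4)=O(T^{\beta-1})$. By (b), the chain rule and the Bretagnolle–Huber inequality,
$$\frac{4\,\mathbb E_{\mathcal I}N}{\gamma T}+O(T^{\beta-1})\ge\frac12e^{-c'\mathbb E_{\mathcal I}N}.$$
Hence $\mathbb E_{\mathcal I}N=\Omega(\log T)$, and (a) completes the proof. ∎

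Call a learner *consistent* if on each instance its regret is $O(T^\beta)$ for some $\beta<1$.

**Theorem 3.**

*(i) If $f<B(\Lambda)<1$, every consistent learner has regret $\Omega(\log T)$.*

*(ii) If $G=3$, every consistent learner has regret $\Omega(\log T)$ on $(\delta_{1/4},1/10)$, although this is a regular instance in the no-exploration region.*

*(iii) If $G\ge4$, every learner has unbounded regret on some instance in the no-exploration region.*

*Proof.* **(i)** Apply Lemma 5 to the event that $F$ is used, with $\mathcal I'=(\Lambda,f')$ and $B(\Lambda)<f'<1$. By (1), condition (a) holds with $c=B(\Lambda)-f$, and (c) holds with $\gamma=V^*(\Lambda,f')-V^{\pi_0}$. Condition (b) holds because only the law of $F$ changes.

**(ii)** Here $B(1/4)=1/13<1/10$. Take $\mathcal I'=(\frac12\delta_0+\frac12\delta_{1/2},\,1/10)$ and the event that $C$ is used in state $1$. In $\mathcal I$ this action has a fixed positive loss, which gives (a).

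The two mixing laws have the same mean, so the laws of a round agree until the event occurs. From then on, the conditional probability of an upward step in $\mathcal I'$ is $1/6$, $1/4$ or $1/2$. The expected number of remaining steps is bounded, which gives (b).

In $\mathcal I'$, the value of $\pi_0$ exceeds that of $\pi_1$ by $1/15$ from state $1$ and by $1/120$ from state $2$. No policy that avoids $C$ in state $1$ is better than $\pi_1$, so $V^\pi\le V^{\pi_1}+\tilde e^{\,\pi}$ for all $\pi$. This gives (c) with $\gamma=1/120$.

**(iii)** Fix $f=1/G$. By the uniform geometric tail bound, $V^*$, $V^{\pi_0}$ and $\mathrm{Reg}(T)$ are weakly continuous in $\Lambda$. The laws with $V^*>V^{\pi_0}$ thus form a nonempty open subset of a compact metrizable space. Suppose that the regret is bounded for each of them. By Baire's theorem, it is bounded uniformly in $T$ and $\Lambda$ on some nonempty open set $\mathcal O$.

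Choose a finitely supported $\Lambda^\circ\in\mathcal O$ with no atom at $1/2$. Let $\eta>0$ be smaller than the distance from $1/2$ to its support. For small $\varepsilon>0$, the set $\mathcal O$ contains all the laws
$$\Lambda_\lambda=(1-\varepsilon)\Lambda^\circ+\varepsilon\big[\lambda\delta_{1/2+\eta}+(1-\lambda)\delta_{1/2-\eta}\big],\qquad0\le\lambda\le1.$$
The function $v(\lambda)=V^*(\Lambda_\lambda,f)$ is continuous and convex.

We claim that $v$ is not affine. Since $G\ge4$, there are arbitrarily long paths from $s_0$ that first reach state $1$ at their last step. By Lemma 1, at the end of a sufficiently long such path, $F$ is uniquely optimal for $\Lambda_0$ and $C$ is uniquely optimal for $\Lambda_1$. Taking $F$ earlier on the path is strictly suboptimal for both. So the two gaps of any policy sum to at least a fixed positive constant, which gives $2v(1/2)<v(0)+v(1)$.

Choose a compact interval $J\subset(0,1)$ whose interior has positive mass under the measure $v''$. Let $\rho$ be large, $d=\rho^{-1/2}$ and $\lambda\in J$. The divergence between $\Lambda_{\lambda+d}$ and $\Lambda_{\lambda-d}$ is $O(1/\rho)$. By data processing and the Bretagnolle–Huber inequality, the two laws of $\hat\pi_\rho$ have overlap bounded away from zero.

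The gaps of any policy in these two instances sum to at least
$$v(\lambda+d)+v(\lambda-d)-2v(\lambda)=\int(d-|y-\lambda|)^+\,v''(dy).$$
The two expected regrets in round $\rho$ therefore sum to at least a constant times this quantity. Its integral over $\lambda\in J$ is $\Omega(d^2)=\Omega(1/\rho)$. Summing over $\rho$ contradicts the uniform bound on $\mathcal O$. ∎

## VII. Numerical Results

Table I lists the exponent (4), rounded to two decimals. Entries above $1/2$ correspond to error $n^{-1/2}$, and entries below $1/2$ to error $n^{-\alpha}$. The mark × indicates that no consistent estimator exists.

**Table I. Values of $\alpha$.**

| $G$ | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=5$ |
|---|---|---|---|---|---|
| 3 | × | | | | |
| 4 | exactly 1/2 | × | | | |
| 5 | 0.57 | 0.37 | × | | |
| 6 | 0.62 | 0.45 | 0.30 | × | |
| 7 | 0.65 | 0.49 | 0.37 | 0.25 | × |
| 8 | 0.67 | 0.53 | 0.42 | 0.32 | 0.22 |

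By Corollary 1(iii), for large $G$ the transition occurs near $\tau/G=1-1/\sqrt2$. A hospital can thus operate on everyone who enters the lowest 29% of the states and still estimate the value of never operating at rate $n^{-1/2}$. If it operates throughout the lower half, the exponent tends to $1/3$.

## VIII. Conclusion

We studied the GRBP when every patient has a hidden bias drawn from an arbitrary law. Records of a threshold policy determine the value of never intervening exactly when the observed interval has at least two interior states, and we found the minimax error for every threshold. For $G\ge4$, this extrapolation yields bounded regret on regular instances in the no-exploration region and logarithmic regret in the exploration region. For $G=3$, the possibility of heterogeneity forces logarithmic regret even on an instance in which all patients are identical and operating in state $1$ is optimal.

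## Appendix: Standard Facts

**Jacobi functions [17].** Let $0<\kappa<1$ and $\kappa'=\sqrt{1-\kappa^2}$. The function $\operatorname{dn}^2$ is even and elliptic of order two, with periods $2K$ and $2iK'$. On $[0,K]$, $\operatorname{dn}$ decreases from $1$ to $\kappa'$. For $0\le y<K'$, $\operatorname{dn}(iy)$ increases from $1$ to $\infty$. Also,
$$\operatorname{dn}(z+K)=\kappa'/\operatorname{dn}z,\qquad\operatorname{dn}^2=1-\kappa^2\operatorname{sn}^2,\qquad\operatorname{cn}^2=1-\operatorname{sn}^2,\qquad\operatorname{sn}'=\operatorname{cn}\operatorname{dn}.$$

**Two-point inequality [7, proof of Theorem 1].** Suppose that $\chi^2(P\|P')\le1/n$ and that the target values under $P$ and $P'$ differ by $\Delta$. Then every estimator based on $n$ independent observations has root mean squared error at least $|\Delta|/(1+\sqrt e)$ under one of the two laws.

**Bretagnolle–Huber inequality [16, ch. 14].** For every event $A$,
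$$P(A)+P'(A^c)\ge\int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
The middle term is the *overlap* of $P$ and $P'$.

**Concentration.** Let $Y_1,\dots,Y_n\in\{0,1\}$ have conditional means $\mu_i$ given the past. The Hoeffding–Azuma inequality states that
$$\Pr\Big(\Big|\sum_i(Y_i-\mu_i)\Big|\ge z\Big)\le2e^{-2z^2/n}.$$
If the $Y_i$ are independent with mean $\mu$, Bernstein's inequality states that their average is within $\sqrt{2\mu z/n}+z/n$ of $\mu$ with probability at least $1-2e^{-z}$.
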